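# WHICH STOPPING BOUNDARIES ARE OPTIMAL FOR A BERNOULLI ONE-ARMED BANDIT?

Claude

*Autonomous unpublished manuscript*

> Under regular discounting it is optimal to pull an unknown Bernoulli arm until the number of successes falls below a nondecreasing function of the number of failures. We ask which functions occur as the prior distribution varies. Every such boundary is admissible, and any finite part of one is uniquely optimal for some prior. Entire boundaries are restricted. When the horizon is infinite they are, up to bounded error, exactly the curves having finite total curvature and positive limiting slope. This class depends neither on the discount sequence nor on the known arm. Read as binary expansions, the optimal boundaries form a set of Hausdorff dimension at most one half, with equality for geometric discounting.

**1. Introduction.** An experimenter pulls one of two arms, $\mathcal R$ or $\mathcal L$, at each stage. The probability of success on $\mathcal L$ is a known number $\lambda\in(0,1)$. The probability of success on $\mathcal R$ is $\rho$, which has prior distribution $R$. Given $\rho$, all outcomes are independent; those on $\mathcal R$ are denoted $X_1,X_2,\cdots$. A success at stage $m$ is worth $\alpha_m$, where $\mathbf A=(\alpha_1,\alpha_2,\cdots)$ is nonnegative, nonincreasing and summable, and $\alpha_1>0$. A strategy is *optimal* if it maximizes the expected total payoff.

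Put $\gamma_m=\sum_{i\ge m}\alpha_i$. We assume throughout that $\mathbf A$ is *regular* in the sense of Berry and Fristedt (1979): $\gamma_m\gamma_{m+2}\le\gamma_{m+1}^2$ for all $m$. Equivalently, $\alpha_m/\gamma_m$ is nondecreasing as long as it is defined. With $H=\gamma_1/\alpha_1$ it follows that

$$\gamma_m\le H\alpha_m,\qquad \alpha_{m+n}\le H(1-1/H)^n\alpha_m. \tag{1.1}$$

We call $\mathbf A$ *positive* if every $\alpha_m>0$. In that case $\alpha_{m+1}/\alpha_m$ converges to $\alpha=1-\lim\alpha_m/\gamma_m\in[0,1)$.

The *state* is $(s,f)$ when $\mathcal R$ has yielded $s$ successes and $f$ failures. Let $K=(k_1,k_2,\cdots)$, where $k_i\in\{0,1,\cdots,\infty\}$, and define its *boundary* by

$$\kappa_0=0,\qquad \kappa_f=k_1+\cdots+k_f.$$

We identify $K$ with the strategy "pull $\mathcal R$ as long as $s\ge\kappa_f$, then switch permanently to $\mathcal L$." The states at which $K$ can switch are those with $\kappa_{f-1}\le s<\kappa_f$. Extending work of Bradt, Johnson and Karlin (1956) and Bellman (1956), Berry and Fristedt (1979, Theorem 4.2) proved the following.

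PROPOSITION 1.1. *For each $R$, either it is optimal always to pull $\mathcal L$, or some $K$ is optimal.*

They express the break-even value of $\lambda$ as a maximum over $K$, and they point out how many sequences may have to be examined. Our question is the converse one: which sequences $K$ are ever optimal? The answer requires two definitions.

DEFINITION 1.1. A prior $R$ is *two-sided* if it gives positive mass to both $(0,\lambda)$ and $(\lambda,1)$. A sequence $K$ is *Bayes* for $(\mathbf A,\lambda)$ if it is optimal for some two-sided prior.

The remaining priors are disposed of in a remark in Section 3.

DEFINITION 1.2. A real sequence $(b_0,b_1,\cdots)$ has *finite curvature* if its increments $c_f=b_f-b_{f-1}$ satisfy $\sum|c_{f+1}-c_f|<\infty$ and $\lim c_f>0$. This limit is its *slope*.

In Section 2 we show that every $K$ is admissible. In Section 3 we construct a prior whose optimal strategies follow a prescribed increasing sequence of finite curvature as closely as we please (Theorem 3.1). Hence no $K$ can be dropped from Proposition 1.1 when the horizon is finite. In Section 4 we prove that, for every two-sided prior, the curve on which the posterior mean equals $\lambda$ has finite curvature (Theorem 4.1). These results are combined in Section 5 to give the main theorem: for positive $\mathbf A$, a boundary is at bounded distance from a Bayes boundary if and only if it is at bounded distance from a sequence of finite curvature (Theorem 5.2). Theorem 5.3 measures the set of Bayes sequences.

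The closest earlier work on level curves appears to be that of Ekström and Vaicenavicius (2015), for Brownian motion, and Ekström and Wang (2021), for exponential families. In testing problems with arbitrary priors they show that the posterior concentrates along the curves on which a hypothesis has fixed posterior probability. The former paper also derives long-run behavior from the support of the prior. The first step of Lemma 4.1 and the identification of the slope in Theorem 4.1 are in the same spirit. What we add is the bound on the total variation of the slope, and its converse.

Generating boundaries from mixtures of likelihoods is a classical device (Robbins and Siegmund 1970, Lerche 1986). There a mixture is compared with a single distribution and the boundary bends only one way; here both sides are mixtures. For admissibility and complete classes in related problems see Sobel (1953), Fabius and van Zwet (1970), and Brown, Cohen and Strawderman (1979).

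**2. Admissibility.** Let $\tau$ be any strategy, possibly randomized. Let $\omega$ be a word of $n$ outcomes, with $s(\omega)$ successes and $f(\omega)$ failures. Denote by $a_\tau(\omega)$ the expected discount factor attached to the $(n+1)$st pull of $\mathcal R$, given $(X_1,\cdots,X_n)=\omega$; the factor is 0 if that pull is never made. This number does not depend on $\rho$, is at most $\alpha_{n+1}$, and does not increase when $\omega$ is extended. Given $\rho$, the expected payoff under $\tau$ is

$$\lambda\gamma_1+(\rho-\lambda)\sum_\omega a_\tau(\omega)\rho^{s(\omega)}(1-\rho)^{f(\omega)}. \tag{2.1}$$

THEOREM 2.1. *Every $K$ is admissible. Indeed, if (2.1) is at least as large for $\tau$ as for $K$ at every $\rho\in(0,1)$, then $a_\tau=a_K$.*

PROOF. Put $d=a_\tau-a_K$. Call $(s_0,f_0)$ *settled* if $d(\omega)=0$ whenever $s(\omega)<s_0$ or $f(\omega)<f_0$. Trivially $(0,0)$ is settled. It suffices to show that if $(s_0,f_0)$ is settled, then so is $(s_0+1,f_0)$ or $(s_0,f_0+1)$.

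By hypothesis, the series

$$\sum_{s(\omega)\ge s_0,\ f(\omega)\ge f_0}d(\omega)\rho^{s(\omega)-s_0}(1-\rho)^{f(\omega)-f_0}$$

is nonpositive for $\rho<\lambda$ and nonnegative for $\rho>\lambda$. The words of length $n$ contribute at most $n^{s_0+f_0}\alpha_{n+1}$ in absolute value, so by (1.1) it converges uniformly on $[0,1]$.

Suppose $s_0<\kappa_{f_0}$. On words with $s(\omega)=s_0$ and $f(\omega)\ge f_0$ we have $a_K=0$, and so $d\ge0$. Letting $\rho\downarrow0$ shows that the sum of $d$ over these words is nonpositive. Hence $(s_0+1,f_0)$ is settled.

Suppose $s_0\ge\kappa_{f_0}$, and consider words with $f(\omega)=f_0$ and $s(\omega)\ge s_0$. If $K$ does not switch along $\omega$, then $a_K(\omega)$ has the largest possible value. If $K$ switches at an initial segment $\omega'$, then $s(\omega')<\kappa_{f(\omega')}\le s_0$, so $a_\tau(\omega)\le a_\tau(\omega')=a_K(\omega')=0$. Either way $d(\omega)\le0$. Letting $\rho\uparrow1$ shows that $(s_0,f_0+1)$ is settled. □

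**3. Priors with a prescribed boundary.** For real $s\ge0$ define

$$G^\pm(s,f)=\int(\rho-\lambda)^\pm\rho^s(1-\rho)^fR(d\rho),\qquad G=G^+-G^-.$$

LEMMA 3.1. *Suppose the state at stage $m$ is $(s,f)$ and $\alpha_m>0$. If $G^+>HG^-$ there, then only $\mathcal R$ is optimal. If $G^->HG^+$, then only $\mathcal L$ is optimal.*

PROOF. Measure a continuation by the excess of its expected payoff over $\lambda\gamma_m$, multiplied by $E[\rho^s(1-\rho)^f]$. Always pulling $\mathcal R$ gives $\gamma_m(G^+-G^-)$, while a continuation that begins with $\mathcal L$ gives at most $\gamma_{m+1}G^+$. Always pulling $\mathcal L$ gives 0, while a continuation that begins with $\mathcal R$ gives at most $\gamma_mG^+-\alpha_mG^-$. Now use (1.1). □

REMARK. Let $\mathbf A$ be positive. If $R$ charges exactly one of $(0,\lambda)$ and $(\lambda,1)$, the lemma shows that an optimal $K$ has $\kappa_1=\infty$ or has $\kappa_f\le1$ for all $f$. If $R$ charges neither, then a success and a failure together reveal that $\rho=\lambda$. This is the reason for the restriction in Definition 1.1.

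A two-point prior produces a straight boundary (Berry and Fristedt 1979, Example 4.3). To produce a curved one we use a nested sequence of pairs of points, each pair dominating the posterior along one part of the curve.

THEOREM 3.1. *Let $(b_f)$ be strictly increasing and of finite curvature, and let $\varepsilon>0$. There is a two-sided prior for which, at every stage with $\alpha_m>0$, only $\mathcal R$ is optimal when $s\ge b_f+\varepsilon$ and only $\mathcal L$ is optimal when $s\le b_f-\varepsilon$.*

PROOF. The increments $c_j$ lie in a compact subset of $(0,\infty)$. The function

$$\xi_j(\rho)=c_j\log\rho+\log(1-\rho)$$

is strictly concave, with its maximum at $c_j/(1+c_j)$. Choose $0<u<\lambda<v<1$ so that $[u,v]$ contains all these points and $(v/u)^\varepsilon>5eH$. Put

$$d_j=d\prod_{i\ge j}\max(1,c_i/c_{i+1});$$

the product converges because the curvature is finite. Take $d>0$ so large that each interval

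$$[\rho_j^-,\rho_j^+]=\{\rho:\xi_j(\rho)\ge-d_j\}$$

contains $[u,v]$. Since $\xi_j\ge\max(1,c_j/c_{j+1})\,\xi_{j+1}$, these intervals decrease with $j$.

Let $F_f=d_1+\cdots+d_f$. We shall find finite measures $Q^-$ on $[\rho_1^-,u]$ and $Q^+$ on $[v,\rho_1^+]$ such that

$$e^{-1}\le e^{F_f}\int\rho^{b_f}(1-\rho)^fQ^\pm(d\rho)\le5,\qquad f=0,1,\cdots. \tag{3.1}$$

Granting this, take $R$ proportional to $|\rho-\lambda|^{-1}(Q^++Q^-)$. If $s\ge b_f+\varepsilon$ then $G^+/G^-\ge(v/u)^\varepsilon/(5e)>H$. If $s\le b_f-\varepsilon$ the same is true of $G^-/G^+$. The theorem then follows from Lemma 3.1.

Fix a sign, write $\rho_j$ for $\rho_j^\pm$, and set $\rho_0=\rho_1$. Define $\Delta(j,f)$ by

$$e^{-\Delta(j,f)}=\frac{e^{F_f}\rho_j^{b_f}(1-\rho_j)^f}{e^{F_j}\rho_j^{b_j}(1-\rho_j)^j}. \tag{3.2}$$

The points $\rho_j$ move monotonically toward $[u,v]$. So $\xi_i(\rho_j)$ is nondecreasing in $j$, and it equals $-d_i$ at $j=i$. Therefore

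$$\Delta(j,f)=\sum_{j\wedge f<i\le j\vee f}|\xi_i(\rho_j)-\xi_i(\rho_i)|\ge0,$$

and comparison term by term gives

$$\Delta(j,f)\ge\Delta(j,l)+\Delta(l,f)\quad\text{for } l \text{ between } j \text{ and } f. \tag{3.3}$$

Fix $n$ and put $f_1=0$. Given $f_r$, let $j_r$ be the largest $j\in[f_r,n]$ with $\Delta(j,f_r)\le1$. Then let $f_{r+1}$ be the smallest $f\in(j_r,n]$ with $\Delta(j_r,f)>1$, and stop if there is none. By (3.3), every $f\le n$ satisfies $\Delta(j_r,f)\le1$ for some $r$. Also

$$\Delta(j_r,j_{r+1})\ge\Delta(j_r,f_{r+1})>1,\qquad \Delta(j_{r+2},j_r)\ge\Delta(j_{r+2},f_{r+1})>1,$$

the last inequality by the maximality of $j_{r+1}$. Number the $j_r$ on each side of $f$ by $k=0,1,\cdots$, moving away from $f$. By (3.3), $\Delta(j_r,f)$ is at least $k$ on the left and at least $\lfloor k/2\rfloor$ on the right. Thus

$$e^{-1}\le\sum_re^{-\Delta(j_r,f)}\le\frac3{1-e^{-1}}<5,\qquad f\le n.$$

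For each $j=j_r$ place at $\rho_j$ the reciprocal of the denominator in (3.2). The resulting measure satisfies (3.1) for $f\le n$. The case $f=0$ bounds its total mass independently of $n$. A weak limit point as $n\to\infty$ satisfies (3.1) for all $f$. □

COROLLARY 3.1. *For every $K$ and $n$ there is a two-sided prior under which each optimal strategy agrees with $K$ at all stages $m\le n$ having $\alpha_m>0$. In particular, if $\alpha_{n+1}=0$, every $K$ is uniquely optimal for some prior, apart from choices at worthless stages.*

PROOF. Take $\varepsilon=\frac14$ and $b_f=(\kappa_f\wedge n)-\frac12+f/(4n)$ for $f\le n$, and continue with unit increments. □

COROLLARY 3.2. *In Theorem 3.1 suppose that $\mathbf A$ is positive and $-1\le b_0\le-\varepsilon$. Then there is a Bayes sequence whose boundary satisfies $b_f-\varepsilon<\kappa_f<b_f+1+\varepsilon$ for all $f$.*

PROOF. Only $\mathcal R$ is optimal initially, so some $K$ is optimal by Proposition 1.1. The upper bound holds at $f=0$. If $k_f=0$ it is inherited from $f-1$. If $k_f>0$ it holds because $K$ switches at all $(s,f)$ with $\kappa_{f-1}\le s<\kappa_f$. The lower bound holds because $K$ pulls $\mathcal R$ at $(\kappa_f,f)$. □

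**4. The curvature of the myopic boundary.** Let $R$ be two-sided. Let $\rho_-$ be the essential supremum of $\rho$ on $(0,\lambda)$ and $\rho_+$ its essential infimum on $(\lambda,1)$. For a positive function $\phi$ define

$$\langle\phi\rangle=\frac{\log\phi(\rho_+)-\log\phi(\rho_-)}{\log\rho_+-\log\rho_-},$$

interpreted as $\lambda\phi'(\lambda)/\phi(\lambda)$ if $\rho_-=\rho_+=\lambda$. Put

$$c=-\langle1-\rho\rangle>0. \tag{4.1}$$

The function $\lambda^{-s}G(s,f)$ is strictly increasing in $s$ and is positive for large $s$. Its zero, if there is one, is denoted $\mu_f$. This is the real number of successes that makes the posterior mean equal to $\lambda$.

THEOREM 4.1. *For every two-sided prior, $\mu_f$ exists for all large $f$. Extended arbitrarily to the other $f$, the sequence $(\mu_f)$ has finite curvature and slope $c$.*

No smoothness of $R$ is assumed, and mass may accumulate at $\lambda$ from both sides in any manner. The next lemma contains the main estimate.

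LEMMA 4.1. *Let $J$ be a compact interval with 0 in its interior. Let $\psi$ be smooth on $J$, with $\psi(0)=\psi'(0)=0$ and $\psi''>0$. Let $\nu=\nu^+-\nu^-$, where $\nu^+$ and $\nu^-$ are nonzero finite measures on $J\cap(0,\infty)$ and $J\cap(-\infty,0)$. Define $y(t)$ by*

$$\int e^{y(t)\theta-t\psi(\theta)}\nu(d\theta)=0. \tag{4.2}$$

*Then $\int_0^\infty|y''(t)|\,dt$ is bounded by a constant depending only on $\psi$ and $J$.*

PROOF. Such constants will be denoted $C$. As a function of $y$ the integral in (4.2) has positive derivative and takes both signs, so $y(t)$ is well defined and smooth. Put $x=y'$ and

$$\chi(\theta)=\psi(\theta)/\theta=\int_0^1\psi'(u\theta)\,du.$$

Then $\chi$ is smooth, $\chi(0)=0$ and $\chi'>0$. So the difference quotients of $\chi$, and the ratio $\psi/\chi^2$, lie between $1/C$ and $C$.

Let $\pi_t$ be the probability measure proportional to $\theta e^{y\theta-t\psi}\nu(d\theta)$. Write $E_+$ and $E_-$ for expectation under $\pi_t$ given $\theta>0$ and given $\theta<0$. Set

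$$p=\pi_t(\theta>0),\quad m_\pm=E_\pm\chi,\quad q=m_+-m_-,\quad \xi=x\theta-\psi,\quad w=E_+\xi-E_-\xi.$$

Differentiating (4.2) gives

$$x=\int\chi\,d\pi_t=pm_++(1-p)m_-. \tag{4.3}$$

Since $m_-<0<m_+$, we have $|x|\le q$. Differentiation in $t$ also gives $p'=p(1-p)w$, and $(E_\pm\phi)'=\operatorname{Cov}_\pm(\phi,\xi)$ for any fixed bounded $\phi$. Estimates for $E_+$ carry over to $E_-$ by reflection.

*Step 1: $q$ is nonincreasing.* Write $m=m_+$ and $a=E_+[\theta(\chi-m)^2]$. From $\xi=-\theta(\chi-m)-(m-x)\theta$ we obtain

$$-m'=a+(m-x)\operatorname{Cov}_+(\chi,\theta). \tag{4.4}$$

Both terms are nonnegative. Likewise $m_-'\ge0$, so $-q'=|m_+'|+|m_-'|$. Put $z=p(1-p)qw$. By (4.3), $|x'-z|\le|q'|$. It therefore suffices to bound $\int|z|\,dt$.

*Step 2: $|(E_\pm\theta)'|\le C|q'|$.* We have

$$-(E_+\theta)'=E_+[\theta(\theta-E_+\theta)(\chi-m)]+(m-x)\operatorname{Var}_+\theta.$$

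The last term is at most $C$ times the last term of (4.4). By the Cauchy–Schwarz inequality the first is at most $Ca$ in absolute value, provided that

$$E_+[\theta(\theta-E_+\theta)^2]\le Ca. \tag{4.5}$$

Let $\theta_*=\chi^{-1}(m)$. Then $E_+[\theta(\theta-\theta_*)^2]\le Ca$. Taylor's formula for $\chi^{-1}$ gives $|E_+\theta-\theta_*|\le C\operatorname{Var}_+\chi$, and

$$(\operatorname{Var}_+\chi)^2=(E_+[\chi(\chi-m)])^2\le mE_+[\chi(\chi-m)^2]\le Ca.$$

Together these prove (4.5).

*Step 3: a differential inequality.* Put $S=E_+\psi+E_-\psi$ and $D=E_+\theta-E_-\theta$, so that $q/C\le D\le Cq$. Since $w=xD-E_+\psi+E_-\psi$,

$$|w|\le S+Cq^2. \tag{4.6}$$

From $(E_\pm\psi)'=x(E_\pm\theta)'-\operatorname{Var}_\pm\xi$ and Step 2,

$$\operatorname{Var}_+\xi+\operatorname{Var}_-\xi\le-S'+Cq|q'|.$$

Moreover $w'=Dx'+\operatorname{Var}_+\xi-\operatorname{Var}_-\xi$. As $z$ has the sign of $w$, almost everywhere

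$$|w|'\ge D|z|-D|q'|-\operatorname{Var}_+\xi-\operatorname{Var}_-\xi.$$

Hence, almost everywhere,

$$D|z|\le(|w|-S)'+Cq|q'|. \tag{4.7}$$

*Step 4: large values of $S$.* Where $\chi\ge2q$ we have $\chi-m\ge\chi/2$ and $\theta\ge q/C$. Thus $Ca\ge q(E_+\chi^2-4q^2)$. Adding the reflected inequality and using (4.4) gives $qS\le C_1(|q'|+q^3)$, with $C_1$ depending only on $\psi$ and $J$. If $S\ge2C_1q^2$, then $qS\le2C_1|q'|$ and $q^3\le|q'|$. Since $|z|\le q|w|$, (4.6) yields

$$|z|\le C|q'|\quad\text{whenever } S\ge2C_1q^2. \tag{4.8}$$

*Step 5: summation.* Let $[t_0,t_2]$ be any interval on which $h/2\le q\le h$. Let $t_1$ be its first point at which $S\le2C_1q^2$, or $t_2$ if there is none. By (4.8) the integral of $|z|$ over $[t_0,t_1]$ is at most $Ch$. If $t_1<t_2$, then (4.6) and (4.7) give

$$\frac h{2C}\int_{t_1}^{t_2}|z|\,dt\le(|w|-S)(t_2)+S(t_1)+Ch^2\le Ch^2.$$

So the integral over $[t_0,t_2]$ is at most $Ch$, however long the interval may be. Summing over $h=2^{-j}q(0)$, $j\ge0$, completes the proof. □

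REMARK. The lemma is not tied to Bernoulli trials. It applies to the level curves of Ekström and Vaicenavicius (2015) and Ekström and Wang (2021) when the prior has compact support and no atom at the threshold.

PROOF OF THEOREM 4.1. Put $c_0=\lambda/(1-\lambda)$ and

$$\theta=\log(\rho/\lambda),\qquad\psi(\theta)=\log\frac{1-\lambda}{1-\rho}-c_0\theta,$$

so that

$$\rho^s(1-\rho)^f=\lambda^s(1-\lambda)^f\exp\{(s-c_0f)\theta-f\psi(\theta)\}.$$

Let $I=[\rho_-/2,(1+\rho_+)/2]$. Let $J$, $\theta_\pm$ and $\nu$ be the images on the $\theta$-axis of $I$, $\rho_\pm$ and the restriction of $(\rho-\lambda)R(d\rho)$ to $I$. Lemma 4.1 applies. Put $b(t)=c_0t+y(t)$. The second differences of $b(f)$ are absolutely summable, and $y'(t)$ has a limit $x_\infty$.

Let $\xi_\infty=x_\infty\theta-\psi$. For any nonzero finite measure $Q$ on $J$, the quantity $t^{-1}\log\int e^{y\theta-t\psi}dQ$ tends to the maximum of $\xi_\infty$ on the support of $Q$. By (4.2), the maxima on the supports of $\nu^-$ and $\nu^+$ have a common value $\ell$, attained at points $u\le0\le v$.

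If $u<v$, strict concavity gives $\xi_\infty>\ell$ on $(u,v)$. This interval then carries no mass, so $u=\theta_-$ and $v=\theta_+$, and $x_\infty$ is the slope of the chord of $\psi$ between them. If $u=v=0$, then $\theta_\pm=0$ and $\xi_\infty\le0$ at points approaching 0 from both sides, so $x_\infty=0$. In both cases $c_0+x_\infty=c$, and $\xi_\infty<\ell$ outside $[\theta_-,\theta_+]$.

Now let $s=b(f)+\delta$ with $\delta$ bounded, so that $s/f\to c$. The function $(\rho/\lambda)^{s/f}(1-\rho)/(1-\lambda)$ converges uniformly on $[0,1]$ to $\exp\xi_\infty$, whose supremum off $I$ is less than $e^\ell$. On the other hand,

$$Z_f=\int\theta e^{y(f)\theta-f\psi}d\nu=e^{\ell f+o(f)}.$$

Using (4.2), we conclude that for some $\eta>0$, uniformly over measurable $T$ with $0\le T\le H$,

$$\frac{\int T(\rho)(\rho-\lambda)\rho^s(1-\rho)^fR(d\rho)}{\lambda^s(1-\lambda)^fZ_f}=\int\frac{e^{\delta\theta}T(\lambda e^\theta)-T(\lambda)}\theta\,\pi_f(d\theta)+O(e^{-\eta f}). \tag{4.9}$$

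Take $T=1$. The integral on the right has the sign of $\delta$ and magnitude at least a constant times $|\delta|$. Hence, for large $f$, $\mu_f$ exists and $|\mu_f-b(f)|\le e^{-\eta f/2}$. A summable perturbation affects neither the finiteness of the curvature nor the slope. □

The same calculation gives the following lemma, which is needed in Section 5.

LEMMA 4.2. *Suppose that, along a sequence of values $f\to\infty$, $\delta_f\to\delta$ and the measurable functions $T_f:[0,1]\to[1,H]$ converge in $C^1(I)$ to $T$. If $\delta+\langle T\rangle\ne0$, then*

$$\int T_f(\rho)(\rho-\lambda)\rho^{\mu_f+\delta_f}(1-\rho)^fR(d\rho)$$

*eventually has the sign of $\delta+\langle T\rangle$.*

PROOF. Every weak limit point of $\pi_f$ is carried by $\{\theta_-,\theta_+\}$, since $\xi_\infty<\ell$ on the rest of the support. If $\theta_-<\theta_+$, then (4.3) forces the weights to be $|\theta_\pm|/(\theta_+-\theta_-)$. The integrand on the right of (4.9) converges uniformly. So, with $\phi(\theta)=e^{\delta\theta}T(\lambda e^\theta)$, that side tends to

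$$\frac{\phi(\theta_+)-\phi(\theta_-)}{\theta_+-\theta_-},$$

or to $\phi'(0)$ if $\theta_\pm=0$. Replacing $\phi$ by $\log\phi$ preserves the sign of this expression and turns it into $\delta+\langle T\rangle$. □

**5. The Bayes sequences.** In this section $\mathbf A$ is positive and $\alpha=\lim\alpha_{m+1}/\alpha_m$. For a stopping time $N\ge1$ of $(X_1,X_2,\cdots)$, possibly infinite, put

$$T_N(\rho)=\sum_{n\ge0}\alpha^nP_\rho(N>n),$$

where $0^0=1$. For $c>0$ let $N_c$ be the first time at which $s<cf$, and let $g=(1-\alpha)T_{N_c}=1-E_\rho\alpha^{N_c}$. We use the following result of Berry and Fristedt (1979, Theorems 2.2 and 4.2 and Example 4.3), who also express $g$ by Sparre Andersen's series.

PROPOSITION 5.1. *Let the discount sequence be $(1,\alpha,\alpha^2,\cdots)$. Let the prior have support $\{\rho_1,\rho_2\}$, where $0<\rho_1<\rho_2<1$ and*

$$\rho_1^c(1-\rho_1)=\rho_2^c(1-\rho_2). \tag{5.1}$$

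*Put $\Lambda=E[\rho g(\rho)]/Eg(\rho)$. Then $\mathcal R$ is optimal initially if $\lambda\le\Lambda$, and always pulling $\mathcal L$ is optimal if $\lambda\ge\Lambda$.*

Taking the known arm to have parameter $\Lambda$ gives $E[(\rho-\Lambda)T_N]\le0=E[(\rho-\Lambda)g]$. Hence $T_N(\rho_2)/T_N(\rho_1)\le g(\rho_2)/g(\rho_1)$ for every $N$ and every pair satisfying (5.1).

Now let $R$ be any two-sided prior and let $c$ be given by (4.1). Use the pair $(\rho_-,\rho_+)$, or pairs shrinking to $\lambda$ if $\rho_-=\rho_+$. We obtain

$$\langle T_N\rangle\le\langle g\rangle\quad\text{for all } N, \tag{5.2}$$

with equality for $N=N_c$. The next theorem says that an optimal strategy eventually behaves like a myopic one that has been credited with $\langle g\rangle$ extra successes.

THEOREM 5.1. *If $K$ is optimal for the two-sided prior $R$, then every $\kappa_f$ is finite and*

$$\kappa_f=\lceil\mu_f-\langle g\rangle+\varepsilon_f\rceil\quad\text{for some } \varepsilon_f\to0.$$

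PROOF. At the state $(s,f)$ put $m=s+f+1$ and

$$T_{m,N}(\rho)=\sum_{n\ge0}\frac{\alpha_{m+n}}{\alpha_m}P_\rho(N>n)\in[1,H].$$

The advantage of $N$ further pulls of $\mathcal R$ over an immediate switch is a positive multiple of

$$\int T_{m,N}(\rho)(\rho-\lambda)\rho^s(1-\rho)^fR(d\rho). \tag{5.3}$$

Every word of outcomes has positive probability. So (5.3) is nonnegative for some $N$ at each state where $K$ pulls $\mathcal R$, and it is nonpositive for all $N$ at each state where $K$ switches.

We begin with rough bounds. Taking $N=1$ shows that $G(s,f)\le0$ where $K$ switches. Hence every $\kappa_f$ is finite, and $\kappa_f-1\le\mu_f$ if $k_f>0$ and $f$ is large. Next, $P_\rho(N>n)$ is a sum of terms $\rho^i(1-\rho)^{n-i}$, so $\rho$ times its derivative is at most $n$. By (1.1), $\rho T_{m,N}'\le H^3$, and therefore $\rho^{-H^3}T_{m,N}$ is nonincreasing. It follows that

$$(\rho-\lambda)T_{m,N}(\rho)\le(\rho-\lambda)T_{m,N}(\lambda)(\rho/\lambda)^{H^3}.$$

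Consequently $G(\kappa_f+H^3,f)\ge0$, and $\kappa_f\ge\mu_f-H^3$ for large $f$.

On $I$ the first two derivatives of $P_\rho(N>n)$ are $O(n^2)$, uniformly in $N$. By (1.1), the functions $T_N$ form a precompact set in $C^1(I)$, and $T_{m,N}-T_N\to0$ in $C^1(I)$ uniformly in $N$. By (5.2), any limit $T$ of functions $T_{m,N}$ with $m\to\infty$ satisfies $\langle T\rangle\le\langle g\rangle$.

Apply Lemma 4.2 along subsequences at the states $(\kappa_f,f)$, where $K$ pulls $\mathcal R$. In view of the rough lower bound, this gives

$$\liminf(\kappa_f-\mu_f)\ge-\langle g\rangle.$$

When $k_f>0$, $K$ switches at $(\kappa_f-1,f)$. Apply the lemma there with $N=N_c$ to obtain, along these $f$,

$$\limsup(\kappa_f-1-\mu_f)\le-\langle g\rangle.$$

There are infinitely many such $f$, and between them $\kappa_f$ is constant while $\mu_f$ is eventually increasing. So the last inequality holds along all $f$. The two inequalities together are the assertion. □

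THEOREM 5.2. *Let $\mathbf A$ be positive and regular, and let $0<\lambda<1$. For a sequence $K$, conditions (i) and (ii) are equivalent:*

(i) *There is a Bayes sequence $K'$ with $\sup_f|\kappa_f-\kappa_f'|<\infty$;*

(ii) *There is a sequence $(b_f)$ of finite curvature with $\sup_f|\kappa_f-b_f|<\infty$.*

*Moreover, suppose $K$ is Bayes for $(\mathbf A,\lambda)$. Given $n$, any positive regular $\mathbf A'$, and any $\lambda'\in(0,1)$, there is a sequence $K'$, Bayes for $(\mathbf A',\lambda')$, such that $\kappa_f'=\kappa_f$ for $f\le n$ and $|\kappa_f'-\kappa_f|\le1$ for all $f$.*

PROOF. Theorems 4.1 and 5.1 show that (i) implies (ii). Given (ii), alter finitely many $b_f$ and add a constant so that the sequence is strictly increasing and $b_0=-1$. Corollary 3.2 then gives (i).

For the last assertion, enlarge $n$ so that $k_{n+1}>0$ and so that, for $f>n$, $\mu_f$ is strictly increasing and $|\varepsilon_f|<\frac14$ in Theorem 5.1. Put

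$$b_f=\kappa_f-\tfrac12+\frac f{4n}\quad(f\le n),\qquad b_f=\mu_f-\langle g\rangle\quad(f>n).$$

For $f>n$ we have $\kappa_f-\frac54<b_f<\kappa_f+\frac14$. In particular $b_{n+1}>b_n$, so the sequence is strictly increasing. Apply Corollary 3.2 to $(\mathbf A',\lambda')$ with $\varepsilon=\frac14$. □

Thus a boundary known only to within one success reveals nothing about the discount sequence or the known arm, unless something is assumed about the prior.

EXAMPLE 5.1. The boundaries $f^2$ and $\lceil f^{1/2}\rceil$ are admissible, but neither is at bounded distance from a Bayes boundary. A boundary eventually equal to $\lceil cf-(f\log f)^{1/2}\rceil$, with $c>0$, is at bounded distance from one, however heavy the discounting.

EXAMPLE 5.2. Let $\kappa_f=\lceil f+f^a\sin f^d\rceil$ for large $f$, where $a,d>0$ and $a+d<1$. Then (i) holds if and only if $a+2d<1$. Indeed, the second derivative of $t^a\sin t^d$ is $O(t^{a+2d-2})$, which proves sufficiency. Conversely, let $b_f-\kappa_f$ be bounded. Between the $j$th and $(j+1)$st extrema of the sine, the average increment of $(b_f)$ differs from 1 by an amount of exact order $j^{(a+d-1)/d}$, with alternating sign. These amounts are summable only if $a+2d<1$.

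Bounded errors cannot be ignored altogether. By Theorem 5.1, a Bayes sequence of slope $c$ satisfies, for each $j$,

$$|k_{f+1}+\cdots+k_{f+j}-cj|\le1\quad\text{for all large } f; \tag{5.4}$$

the term $o(1)$ disappears because the sum is an integer. So $(3,0,0,3,0,0,\cdots)$ satisfies (ii) but is not Bayes.

To measure this restriction, associate with $K$ the number whose binary expansion consists of $k_1$ ones, a zero, $k_2$ ones, a zero, and so on. The sequences in Proposition 1.1 then fill $[0,1]$.

THEOREM 5.3. *The Bayes sequences of slope $p/r$, in lowest terms, form a set of Hausdorff dimension at most $1/(p+r)$, with equality if $\mathbf A$ is geometric. The Bayes sequences of irrational slope together form a set of dimension 0. Hence the set of all Bayes sequences has dimension at most $\frac12$, and exactly $\frac12$ if $\mathbf A$ is geometric.*

PROOF. Fix $L$. Call a string of $L$ nonnegative integers a *$c$-block* if, for each $j$, any $j$ consecutive terms have sum within 1 of $cj$. By (5.4), a Bayes sequence of slope $c$ is eventually a concatenation of $c$-blocks. We use the elementary covering bound that the expansions eventually built from $B$ given words, each of length at least $l$, form a set of dimension at most $(\log_2B)/l$.

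Let $\sigma_0=0,\sigma_1,\cdots,\sigma_L$ be the partial sums of a block, and put $a=\min_j(\sigma_j-cj)\in[-1,0]$. There are at most $2(L+1)$ possible values of $a$, and

$$a+cj\le\sigma_j\le a+cj+1.$$

So $a$ determines $\sigma_j$ unless $a+cj$ is an integer, when there are two possibilities.

If $c=p/r$, this happens for at most $L/r+1$ values of $j$. There are then at most $4(L+1)2^{L/r}$ blocks, each occupying at least $L(1+c)-1$ digits. Letting $L\to\infty$ gives the bound $1/(p+r)$.

If $c$ is irrational, it happens for at most one $j$, and there are at most $4(L+1)$ blocks. The set of $c$-blocks then depends only on $(\lfloor cj\rfloor)_{j\le L}$, which takes at most $ML^2+1$ values for $c<M$. The total number of blocks is polynomial in $L$, and each occupies at least $L$ digits. This gives dimension 0 for each $M$, and hence for the union.

Finally let $\mathbf A$ be geometric and $c=p/r$. Choose $\rho_1<\lambda<\rho_2$ satisfying (5.1), and weight them so that $\Lambda=\lambda$ in Proposition 5.1. The posterior odds on $\rho_2$ are the prior odds multiplied by $(\rho_2/\rho_1)^{s-cf}$, and $\Lambda$ increases with these odds. So $\mathcal R$ is optimal when $s\ge cf$, and switching is optimal when $s\le cf$. Therefore $K$ is optimal whenever

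$$\kappa_f=\lceil cf\rceil\ \text{ for } r\nmid f,\qquad\kappa_{jr}\in\{jp,\,jp+1\}\ \text{ for } j\ge1.$$

Every such choice gives a nondecreasing boundary. Make the choices by independent tosses of a fair coin. The first $j(p+r)+1$ digits determine the first $j$ tosses, so an interval of length $h$ has probability $O(h^{1/(p+r)})$. The mass distribution principle gives dimension at least $1/(p+r)$. □
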